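\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assum}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}

\title{One fourth moment gives the sample size bound for Gaussian smoothing
in derivative-free optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the number of function values used to estimate the
gradient of the Gaussian smoothing of an $L_f$-Lipschitz function on $\R^n$.
Berahas, Cao, Choromanski and Scheinberg based their comparison of Gaussian
smoothing with linear interpolation on a sample size that guarantees error at
most $r$ with probability $1-\delta$. We prove their theorem by a single chain
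of scalar inequalities, with no Taylor expansion, smoothing estimates or
covariance matrices. The proof shows that $n(n+2)L_f^2/(\delta r^2)$ samples
suffice, which is below their bound by a factor of more than $(n+10)/4$. We
also give a short proof that Gaussian directions need order $n/\theta^2$
samples to reach a relative error $\theta\le 1/2$ on linear functions, where
interpolation is exact with $n$ directions.
\end{abstract}

\section{Introduction}

In derivative-free optimization (DFO) one seeks to solve
\begin{align}
  \min_{x\in\R^n}\phi(x)
\end{align}
for a smooth function $\phi$, given only the values of a possibly nonsmooth
approximation $f$ of $\phi$. Many methods build an estimate $g(x)$ of
$\nabla\phi(x)$ from these values and use it in a descent step. A standard
accuracy requirement is the norm condition \cite{Carter},
\begin{align}\label{eq:norm}
  \|g(x)-\nabla\phi(x)\|\le\theta\|\nabla\phi(x)\|,\qquad \theta\in(0,1),
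\end{align}
where $\|\cdot\|$ is the Euclidean norm.

One such estimate comes from linear interpolation \cite{CSV}. Another, analyzed
in \cite{NS} and applied to reinforcement learning in \cite{ES}, is the
Gaussian smoothed gradient
\begin{align}\label{eq:GSG}
  g(x)=\frac1N\sum_{i=1}^N\frac{f(x+\sigma u_i)-f(x)}{\sigma}\,u_i,
\end{align}
where $\sigma>0$, $N\ge1$, and the $u_i$ are independent $\mathcal N(0,I)$
vectors. It estimates the gradient of
\begin{align}\label{eq:smooth}
  \phi(x)=\E f(x+\sigma u),\qquad u\sim\mathcal N(0,I).
\end{align}

In \cite{BCCS}, Berahas, Cao, Choromanski and Scheinberg compared the two
estimates. Their line search and interpolation results adapt earlier work.
Their main new theorem \cite[Theorem 3.5]{BCCS} states that if $f$ is
$L_f$-Lipschitz, $x\in\R^n$, $r>0$, $\delta\in(0,1)$ and
\begin{align}\label{eq:old}
  N\ge\frac{2n\|\nabla\phi(x)\|^2}{\delta r^2}
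  +\frac{L_f^2n(n+2)(n+4)+8n(n+2)L_f^2+16nL_f^2}{4\delta r^2},
\end{align}
then \eqref{eq:GSG} satisfies $\|g(x)-\nabla\phi(x)\|\le r$ with probability at
least $1-\delta$. The argument there treats $f$ as a noisy version of $\phi$.
It imports bounds on $|f-\phi|$ and on the Lipschitz constant of $\nabla\phi$,
expands $\phi$ about $x$, bounds the covariance of $g(x)$ using a table of
matrix-valued Gaussian moments, and applies the multivariate Chebyshev
inequality. The journal paper \cite{BCCS2} also proceeds through the covariance
matrix, for smooth functions with bounded noise. See \cite{BCS} for a recent
review of that setting.

Here we apply the Lipschitz condition directly to the difference quotient, and
this makes all of those steps unnecessary. The ingredients are not new. The
direct estimate for one sample is due to Nesterov and Spokoiny
\cite[Theorem 4]{NS}, which is the closest earlier work, and averaging
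independent samples to divide the variance by $N$ is standard; see e.g.,
\cite{GLZ}. Our observation is that these two steps, with the exact fourth
moment, already give all of \eqref{eq:old}. We do not know an earlier
derivation of \eqref{eq:old} along these lines, although the mean square
estimate behind it may well be folklore.

\paragraph{Contributions}
\begin{itemize}
\item We give a self-contained proof, a few lines long, of
\cite[Theorem 3.5]{BCCS}, with the same hypotheses and a smaller sample size in
every dimension (Theorem~\ref{thm:main}).
\item We show that the underlying mean square bound is attained, and we recover
the covariance bound \cite[Lemma 3.4]{BCCS} in one line.
\item A sufficient sample size cannot by itself show that one method is worse
than another. We complete the comparison with a short lower bound
(Theorem~\ref{thm:lower}).
\end{itemize}

\paragraph{Organization}
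Section~\ref{sec:grad} treats the two gradient approximations and then compares
our argument with the earlier ones. The main proof is in
Section~\ref{sec:gauss} and uses no other result of the paper.
Section~\ref{sec:final} concludes.

\section{Gradient Approximations}\label{sec:grad}

Throughout this section, the point $x\in\R^n$ and the radius $\sigma>0$ are
arbitrary and fixed.

\subsection{Linear Interpolation}

We first recall the benchmark against which Gaussian smoothing is measured. Here
$\phi$ need not be of the form \eqref{eq:smooth}.

\begin{assum}\label{as:smooth}
\textbf{(Smooth Objective with Bounded Noise)} The gradient of $\phi$ exists and
is $L$-Lipschitz, and $|f-\phi|\le\epsilon_f$ on $\R^n$.
\end{assum}

The following statement and its proof are those of \cite[Theorem 3.1]{BCCS}. We
include them only for the comparison.

\begin{theorem}\label{thm:interp}
Let Assumption~\ref{as:smooth} hold. Let $Q$ be an invertible matrix with rows
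$u_1^T,\dots,u_n^T$ of norm at most one, and define $g(x)$ by
$\sigma u_i^Tg(x)=f(x+\sigma u_i)-f(x)$ for $i=1,\dots,n$. Then
\begin{align*}
  \|g(x)-\nabla\phi(x)\|\le
  \sqrt n\,\|Q^{-1}\|_2\Big(\frac{L\sigma}{2}+\frac{2\epsilon_f}{\sigma}\Big).
\end{align*}
\end{theorem}

\begin{proof}
Since $|\phi(x+\sigma u_i)-\phi(x)-\sigma u_i^T\nabla\phi(x)|\le L\sigma^2/2$,
each of the $n$ entries of $Q(g(x)-\nabla\phi(x))$ has absolute value at most
$L\sigma/2+2\epsilon_f/\sigma$. Multiply by $Q^{-1}$.
\end{proof}

\subsection{Gaussian Smoothing}\label{sec:gauss}

We now turn to the main theorem, under the same assumption as in \cite{BCCS}.

\begin{assum}\label{as:lip}
\textbf{(Lipschitz Function Values)} For all $y,z\in\R^n$,
$|f(y)-f(z)|\le L_f\|y-z\|$.
\end{assum}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:lip} hold, let $g$ and $\phi$ be given by \eqref{eq:GSG}
and \eqref{eq:smooth}, and let $r>0$ and $\delta\in(0,1)$. If
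\begin{align}\label{eq:new}
  N\ge\frac{n(n+2)L_f^2}{\delta r^2},
\end{align}
and in particular if \eqref{eq:old} holds, then
$\|g(x)-\nabla\phi(x)\|\le r$ with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
The vector $g(x)$ is the mean of $N$ independent copies of
\begin{align*}
  X=\frac{f(x+\sigma u)-f(x)}{\sigma}\,u,\qquad u\sim\mathcal N(0,I),
\end{align*}
and $\|X\|\le L_f\|u\|^2$ by Assumption~\ref{as:lip}. Since $f$ grows at most
linearly, we may differentiate
$\phi(x)=(2\pi\sigma^2)^{-n/2}\int f(y)e^{-\|y-x\|^2/(2\sigma^2)}dy$ under the
integral sign. Together with $\E u=0$, this gives
$\nabla\phi(x)=\E[f(x+\sigma u)u]/\sigma=\E X$. The centered copies of $X$ are
independent, so their cross terms have mean zero, and Markov's inequality yields
\begin{align}\label{eq:chain}
\begin{split}
  r^2\,\Prob\{\|g(x)-\nabla\phi(x)\|>r\}
  &\le\E\|g(x)-\nabla\phi(x)\|^2
   =\frac{\E\|X\|^2-\|\E X\|^2}{N}\\
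  &\le\frac{L_f^2\,\E\|u\|^4}{N}=\frac{n(n+2)L_f^2}{N}.
\end{split}
\end{align}
In the last step, $\|u\|^4$ expands into $n$ fourth powers of coordinates, each
of mean $3$, and $n(n-1)$ products of two distinct squares, each of mean $1$.
By \eqref{eq:new}, the right-hand side is at most $\delta r^2$. Finally,
\eqref{eq:old} implies \eqref{eq:new}, because its summands are nonnegative and
one of them is $2n(n+2)L_f^2/(\delta r^2)$.
\end{proof}

The proof of the main theorem is now complete. The rest of the paper consists of
complements.

\begin{remark}[Size of the bound]
The second term of \eqref{eq:old} equals
$n(n+4)(n+10)L_f^2/(4\delta r^2)$. Thus \eqref{eq:new} removes the first term
and divides the second by more than $(n+10)/4$. The mean square bound in
\eqref{eq:chain} is attained for all $n$, $N$ and $\sigma$: for
$f(y)=L_f\|y-x\|$ we have $X=L_f\|u\|u$, so $\E X=0$ and $\|X\|=L_f\|u\|^2$. We
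do not claim that the dependence of \eqref{eq:new} on $\delta$ is optimal.
\end{remark}

\begin{remark}[Covariance]
For a unit vector $v$, rotating $v$ to the first coordinate axis gives
\begin{align}\label{eq:dir}
  \E\big[(v^Tu)^2\|u\|^2\big]=3+(n-1)=n+2.
\end{align}
Hence $\E(v^TX)^2\le(n+2)L_f^2$, and so
$\mathrm{Var}\{g(x)\}\preceq\frac{(n+2)L_f^2}{N}I$. This implies
\cite[Lemma 3.4]{BCCS}, whose constant is at least $n(n+2)(n+4)L_f^2/(4N)$.
\end{remark}

\begin{remark}[Norm condition]
If $\nabla\phi(x)\ne0$, the choice $r=\theta\|\nabla\phi(x)\|$ shows that
\eqref{eq:norm} holds with probability at least $1-\delta$ whenever
\begin{align*}
  N\ge\frac{n(n+2)}{\delta\theta^2}\cdot\frac{L_f^2}{\|\nabla\phi(x)\|^2}.
\end{align*}
In \cite{BCCS}, \eqref{eq:old} is reduced to about $2n/(\delta\theta^2)$ under
the extra hypothesis $\theta\|\nabla\phi(x)\|\ge2nL_f$. We do not use this
hypothesis, since it forces $L_f=0$: as an average of translates of $f$, the
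function $\phi$ is $L_f$-Lipschitz.
\end{remark}

\begin{remark}[Bounded noise]
Matrices can also be avoided in the setting of \cite{BCCS2}. Let $f$ be
measurable and let $\phi$ be any function satisfying
Assumption~\ref{as:smooth}. Then
$\|X\|\le|u^T\nabla\phi(x)|\,\|u\|+\frac{L\sigma}{2}\|u\|^3
+\frac{2\epsilon_f}{\sigma}\|u\|$. The variance identity in \eqref{eq:chain},
Minkowski's inequality, \eqref{eq:dir} and the chi-square moment
$\E\|u\|^6=n(n+2)(n+4)$ give
\begin{align*}
  \sqrt{N\,\E\|g(x)-\E g(x)\|^2}\le\sqrt{n+2}\,\|\nabla\phi(x)\|
  +\frac{L\sigma}{2}\sqrt{n(n+2)(n+4)}+\frac{2\epsilon_f\sqrt n}{\sigma}.
\end{align*}
Markov's inequality then bounds the sampling error $g(x)-\E g(x)$ as before.
\end{remark}

\subsection{A Lower Bound on the Sample Size}

In \cite{BCCS2} it is shown that the number of Gaussian directions must grow at
least linearly in $n$. A lower bound of order $n/\theta^2$ for accuracy in mean
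square is recorded in \cite[Theorem 11]{FPBS}. We obtain a bound in probability
from the familiar splitting of $g(x)$ into components along and across the
gradient; see e.g., \cite[Appendix A.2]{Dailey}.

\begin{theorem}\label{thm:lower}
Let $n\ge4$ and $\theta,\delta\in(0,1)$, and let $f(y)=\phi(y)=a^Ty$ with
$a\ne0$. If the estimate \eqref{eq:GSG} satisfies \eqref{eq:norm} with
probability at least $1-\delta$, then
\begin{align*}
  N\ge(1-\delta)(n-3)\,\frac{1-\theta^2}{\theta^2}.
\end{align*}
\end{theorem}

\begin{proof}
By rotation and scaling, take $a$ to be the first coordinate vector. Write
$u_i=(z_i,w_i)\in\R\times\R^{n-1}$, $z=(z_1,\dots,z_N)$ and
$w=\sum_iz_iw_i/\|z\|$. Given $z$, the vector $w$ is standard Gaussian in
$\R^{n-1}$, so it is independent of $z$. We have
$g(x)=\frac{\|z\|}{N}(\|z\|,w)$. The squared distance from $a$ to the line
spanned by $g(x)$ is therefore $\|w\|^2/(\|z\|^2+\|w\|^2)$, and \eqref{eq:norm}
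forces this to be at most $\theta^2$. By Markov's inequality and the chi-square
moments $\E\|z\|^2=N$ and $\E\|w\|^{-2}=1/(n-3)$,
\[
  1-\delta\le
  \Prob\Big\{\frac{\|z\|^2}{\|w\|^2}\ge\frac{1-\theta^2}{\theta^2}\Big\}
  \le\frac{\theta^2}{1-\theta^2}\cdot\frac{N}{n-3}.\qedhere
\]
\end{proof}

\begin{remark}
For these functions, Theorem~\ref{thm:interp} with $L=\epsilon_f=0$ shows that
interpolation is exact with $n$ directions. In the range $\theta<1/2$ used by
the line search of \cite{BCCS}, Gaussian smoothing needs at least
$3(1-\delta)(n-3)$ directions. The particular value $2n/(\delta\theta^2)$ quoted
in the introduction of \cite{BCCS} is not a necessary sample size: for linear
$f$, \eqref{eq:dir} gives $\E\|X\|^2-\|\E X\|^2=(n+1)\|a\|^2$, so by
\eqref{eq:chain} any $N\ge(n+1)/(\delta\theta^2)$ suffices.
\end{remark}

\subsection{General Remarks}

The proof of Theorem~\ref{thm:main} uses unbiasedness, the variance of a mean,
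Markov's inequality and one scalar moment. The argument in \cite{BCCS} uses each
of these or its matrix version. In addition, it needs the two smoothing
estimates $\epsilon_f=\sigma\sqrt nL_f$ and $L=\sqrt nL_f/\sigma$, a Taylor
expansion, Gaussian matrix moments up to order six, and the inverse of the
covariance matrix. That detour replaces the bound $L_f\|u\|$ on the difference
quotient by one containing $\sqrt nL_f\|u\|^2/2$, which is typically larger by a
factor of order $n$. This is why the shorter proof gives the better bound.

The direct proof also bypasses two gaps in the printed argument. The proof of
\cite[Lemma 3.4]{BCCS} squares a one-sided Taylor bound on a quantity that may
be negative. In the proof of \cite[Theorem 3.5]{BCCS}, the factor $n$ from
Chebyshev's inequality is applied only to the first term of the covariance
bound. Theorem~\ref{thm:main} shows that the statement is nevertheless true as
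printed.

One could instead insert into \eqref{eq:chain} the bound
$\E\|X\|^2\le(n+4)^2L_f^2$ of \cite[Theorem 4]{NS}. Our proof has the same
structure as that alternative, and its advantage over it is modest. It replaces
the general estimate $\E\|u\|^p\le(n+p)^{p/2}$ for $p\ge2$ \cite[Lemma 1]{NS} by
a count of terms, and it gives the sharp mean square constant. It also covers
every dimension, whereas the constant $(n+4)^2$ yields \eqref{eq:old} only for
$n\ge2$.

\section{Final Remarks}\label{sec:final}

The sample size theorem of \cite{BCCS} follows, with a smaller threshold, from
the pointwise inequality $\|X\|\le L_f\|u\|^2$ and the identity
$\E\|u\|^4=n(n+2)$. No quantitative smoothness of $\phi$ is involved. The
advantage of interpolation over Gaussian directions is a separate statement,
which requires a lower bound and already holds for linear functions.

\end{document}
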